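# Learning the Rejection Cost: One Fixed Loss for Linearly Separable Classes under Uniform Label Noise of Unknown Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an explicit loss on which gradient training is consistent under uniform label noise of unknown rate, provided the inputs are bounded and the clean classes are linearly separable. The loss comes from classification with a reject option, with the cost of rejection turned into a trainable scalar. It depends only on the number of classes $k$.

For every noise rate below $1-1/k$ and every initialization, population gradient flow drives the time-averaged clean error to zero, and the learned cost converges to the noise rate. No margin, regularizer, early stopping or validation set is needed. For linear models, the same holds almost surely for stochastic gradient descent with one fixed schedule of step sizes and growing batches. We also identify the limiting linear classifier, and for two classes the error of the last iterate tends to zero. The rates we prove are logarithmic, so the result concerns consistency and not efficiency.

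## 1 Introduction

A classifier with a reject option may decline to predict at a cost $d$ (Chow, 1970). For labels $y\in\{\pm1\}$, a score $f$ and a rejection bandwidth $\rho\ge0$, put $z=yf(\mathbf x)$. The 0-d-1 loss is

$$L_d(z,\rho)=\mathbb I[z<-\rho]+d\,\mathbb I[|z|\le\rho].$$

Kalra, Shah and Manwani (2021) train their network RISAN on a smooth version of $L_d$, the double sigmoid loss of Shah and Manwani (2020). In their experiments RISAN withstands heavy uniform label noise. Their theorems do not address noise or training, $d$ is chosen by hand, and the multiclass case is left open.

Their observation raises a basic question. Is there one loss on which gradient training recovers every linear classifier, whatever the noise rate?

**Robust Loss Based Approaches:** Long and Servedio (2010) showed that uniform noise defeats every convex potential on some linearly separable distribution. Mansour et al. (2023) extended this to proper losses without a margin form, and showed that richer model classes escape the example.

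A large literature responds with symmetric losses and their relatives (Ghosh et al., 2015, 2017; van Rooyen et al., 2015; Ma et al., 2020; Zhou et al., 2021; Lemire Paquin et al., 2026). The standard guarantee is that noise does not move the *global minimizer* of the risk. It does not say that training finds an accurate classifier. These losses often underfit (Zhang and Sabuncu, 2018), and even the minimizer can have error $1/2$ on clean separable data (Long and Servedio, 2022).

**Approaches That Use the Noise Rate:** A known noise rate can be cancelled by correcting the loss (Natarajan et al., 2013; Patrini et al., 2017). Noisy linear classifiers can also be learned by dedicated algorithms (Bylander, 1994; Blum et al., 1998; Louche and Ralaivola, 2015; Diakonikolas et al., 2019; Chandrasekaran et al., 2024). These typically take the rate as an input or search over its values, and their guarantees are much faster than ours.

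Noise parameters have been trained along with a network (Sukhbaatar et al., 2015; Goldberger and Ben-Reuven, 2017), as has the shape of a regression loss (Barron, 2019). We know of no earlier distribution-free proof that such joint training recovers a linear classifier.

**Proposed Approach:** We integrate the 0-d-1 loss over all bandwidths against a power law, and we tie the exponent of the power law to the cost. The cost is then trained like any other weight. Because of the tie, the cost approaches the noise rate from above.

**Key Contributions:** All positive results assume bounded inputs, linearly separable clean labels and uniform noise of rate below $1-1/k$.

1. We give one $k$-class loss for which gradient flow has vanishing time-averaged clean error and recovers the noise rate, without a margin assumption (Theorem 2). Smooth trainable layers with bounded output may be added beside a linear skip connection.
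2. We prove the same for stochastic gradient descent with growing batches, when any added layers have bounded first and second derivatives (Theorem 2).
3. For linear models we find the limiting direction of the weights. For two classes it classifies almost every point correctly, so the last iterate is consistent (Theorem 3).

**Paper Organization:** Section 2 defines the loss, and Section 3 describes the model and its training. Section 4 states the main theorem, and Section 5 describes the limiting classifier. Section 6 checks that the cost has to be trained, and Section 7 concludes. The proofs are in the appendix.

## 2 Learned Cost Loss for Abstention

Let $\mathbf x$ have any distribution on the unit ball of $\mathbb R^D$, and let $c(\mathbf x)\in\{1,\dots,k\}$ be its clean label, where $k\ge2$. Matrix norms are Frobenius norms. We call the labels *linearly separable* if some $V^*\in\mathbb R^{k\times D}$ with $\|V^*\|=1$ satisfies

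$$\gamma(\mathbf x):=\min_{j\ne c(\mathbf x)}\big[(V^*\mathbf x)_{c(\mathbf x)}-(V^*\mathbf x)_j\big]>0\quad\text{almost surely.}$$

There is a *margin* if $\gamma(\mathbf x)$ is bounded below by a positive constant.

Given $\mathbf x$, the observed label $y$ equals $c(\mathbf x)$ with probability $1-\nu$ and each other class with probability $\nu/(k-1)$. The rate $\nu<1-1/k$ is unknown. Equivalently, the clean label is replaced by a uniform one with probability

$$a^*=\frac{k\nu}{k-1}\in[0,1).$$

For scores $s\in\mathbb R^k$, let $\pi$ be the softmax of $s$ and $\bar s$ the mean of its coordinates. The cross entropy and its average over labels are

$$C_y(s)=\log\sum_je^{s_j}-s_y,\qquad M(s)=\frac1k\sum_{j}C_j(s).$$

The **learned cost loss** has one extra argument $a\in[0,1]$:

$$L(s,y,a)=\frac{C_y(s)-aM(s)}{M(s)^{\kappa(1+a)}},\qquad \kappa=\frac1{8k^2}.\tag{1}$$

We write $\epsilon=\kappa(1+a)$ and $\psi=1-\epsilon$, and we call $d=(1-1/k)a$ the cost.

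Up to scale, the numerator is the corrected loss of Natarajan et al. (2013) and Patrini et al. (2017) for noise rate $d$. Ma et al. (2020) normalize the cross entropy by the first power of $M$. The new ingredient is an exponent that depends on the trained scalar $a$.

**Relation to the 0-d-1 Loss.** Let $k=2$, and let $z$ be the score of the observed class minus the other score. Then $C_y$ and $M$ are within $\log2$ of $\max(0,-z)$ and $|z|/2$. With these replacements, (1) becomes

$$2^\epsilon|z|^\psi\big(\mathbb I[z<0]-d\big)=2^\epsilon\psi\int_0^\infty\big(L_d(z,\rho)-d\big)\rho^{\psi-1}\,\mathrm d\rho .$$

So $L$ is a smoothed mixture of 0-d-1 losses, each measured against always rejecting.

**Effect of Label Noise.** Put $\theta=1-a^*$ and $\delta=a-a^*$. At a point with clean label $c$, the expectation of $L$ over the noisy label is

$$\ell(s,a)=\big(\theta C_c(s)-\delta M(s)\big)M(s)^{-\epsilon}.\tag{2}$$

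This function is not convex. However, once the cost is at least the noise rate, it decreases along every direction that ranks the clean class first.

**Theorem 1.** *Let $a^*\le a\le1$. Let $v\in\mathbb R^k$ satisfy $v_c-v_j\ge\gamma\ge0$ for all $j\neq c$. Then for every $s$,*

$$-\langle\nabla_s\ell(s,a),v\rangle\ \ge\ \gamma\,M(s)^{-\epsilon}\left(\frac\delta8+\frac{\theta(1-\pi_c)}{2k}\right).$$

Appendix A.1 contains the proof.

## 3 Proposed Approach: Training the Cost with the Network

### 3.1 Architecture

The scores are

$$s=W\phi_U(\mathbf x),\qquad \phi_U(\mathbf x)=(\mathbf x,h_U(\mathbf x)),\qquad\|\phi_U(\mathbf x)\|\le1 .$$

Here $h_U$ is a network of any depth with finitely many parameters $U$. It is twice continuously differentiable in $U$, and on bounded sets of $U$ these derivatives are bounded uniformly in $\mathbf x$. Omitting $h_U$ gives the *linear model*.

For $\Theta=(W,U,a)$, the noisy risk and the clean error are

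$$R(\Theta)=\mathbb E\,L(s,y,a),\qquad \operatorname{err}(\Theta)=\Pr\Big[s_{c(\mathbf x)}\le\max_{j\ne c(\mathbf x)}s_j\Big].$$

### 3.2 Training Procedures

Both procedures start at an arbitrary $\Theta$ with $a\in[0,1]$.

- **Gradient flow.** Follow $\Theta'=-\nabla R(\Theta)$, except that $a$ is not allowed to leave $[0,1]$.
- **Stochastic gradient descent (SGD).** At step $i$, average $\nabla L$ over $i$ fresh noisy examples, take a descent step of size $i^{-7/8}$, and clip $a$ to $[0,1]$.

For SGD we also assume that the first two derivatives of $h_U$ in $U$ are bounded uniformly in $U$ and $\mathbf x$. This covers the linear model and a single hidden tanh layer.

## 4 Robustness Against Label Noise

**Theorem 2.** *Suppose that the clean labels are linearly separable and the noise is uniform with rate $\nu<1-1/k$. For the model of Section 3.1 and every initialization, gradient flow on the loss (1) exists for all time and has the following properties.*

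*(a) The learned cost converges to the noise rate. There are $0<b_1\le b_2$ such that, for all large $t$,*

$$\frac{b_1}{\log t}\le d(t)-\nu\le\frac{b_2}{\log t}.$$

*(b) The time-averaged clean error vanishes:*

$$\lim_{T\to\infty}\frac1T\int_0^T\operatorname{err}(\Theta(t))\,\mathrm dt=0 .$$

*If there is a margin, this average is $O(1/\log T)$.*

*Under the extra assumption of Section 3.2, both statements hold almost surely for SGD. Time is then the step number, and the average is over the first $T$ iterates. The constants may depend on the problem, the initialization and, for SGD, the sample path.*

Appendix A.2 contains the proof, which has three parts.

First, if $a$ is below $a^*$ or barely above it, the gradient raises $a$. So Theorem 1 applies from some time on. The risk then becomes negative and the weights grow.

Second, lowering $a$ raises the growth exponent $\psi$, which magnifies a negative risk. This incentive is proportional to $\log\|W\|$. It pushes $a$ down unless the risk is a vanishing fraction of its natural scale $\|W\|^\psi$.

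Third, such a small risk means that $\|W\|$ grows slowly. By Theorem 1, any remaining error or excess cost would move $W$ quickly along $V^*$. Comparing these two speeds follows the perceptron argument of Novikoff (1962).

The trainable layers enter the proof only through the fact that training them lowers the risk. The theorem says that they do no harm. It does not say that they learn to separate the classes.

## 5 Explaining the Limiting Classifier

On clean separable data, logistic regression converges in direction to the maximum margin separator (Soudry et al., 2018). The next result is an analogue for noisy data.

Let $\mathcal K$ be the closed convex cone of matrices $V$ for which $c(\mathbf x)$ almost surely attains the largest coordinate of $V\mathbf x$, with ties allowed. Put

$$m(s)=\max_js_j-\bar s,\qquad\psi^*=1-\kappa(1+a^*),\qquad F(V)=\mathbb E\,m(V\mathbf x)^{\psi^*}.$$

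**Theorem 3.** *Consider the linear model under the assumptions of Theorem 2. The following hold for gradient flow, and almost surely for SGD.*

*(a) $F$ has a unique maximizer $\bar V$ on $\{V\in\mathcal K:\|V\|\le1\}$, and $W/\|W\|\to\bar V$.*

*(b) Fix $\rho>0$, and reject when the two largest scores differ by at most $\rho\|W\|$. From some time on, the probability of an accepted clean error is zero.*

*(c) If $k=2$, then $\bar V$ has clean error zero and $\operatorname{err}(\Theta(t))\to0$.*

Appendix A.3 contains the proof. For $k>2$ we do not rule out ties under $\bar V$, which is why Theorem 2(b) averages over time.

## 6 Necessity of Training the Cost

The following supporting fact shows that the extra scalar cannot be dropped. It is in the spirit of the counterexamples of Long and Servedio (2010, 2022), and we include it only for comparison with Theorem 2.

**Proposition 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be non-increasing and twice continuously differentiable. There are a binary distribution on the unit disc, separable with a margin, and a rate $\nu\in\{0,1/4\}$ with the following property. Gradient flow on $\mathbb E\,\varphi(y\langle w,\mathbf x\rangle)$ from $w=0$ has clean error at least $1/40$ for as long as it exists.*

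Appendix A.4 contains the proof. The proposition covers the double sigmoid loss with fixed $d$ and $\rho$. It also covers (1) with $k=2$ and $a$ frozen, which is non-increasing in $z$ by Theorem 1 with $a^*=0$.

## 7 Conclusion and Future Work

Training the cost of rejection, and tying it to the growth of the loss, makes gradient training consistent for linearly separable classes under uniform noise of unknown rate. The guarantee is on average over time for any number of classes, and for the last iterate in the binary linear model.

The analysis is asymptotic, its constants are large, and we report no experiments. By Theorem 2(a), the logarithmic rate for the cost is exact for this loss. We do not know whether another loss with one trained scalar allows polynomial convergence. Last-iterate consistency for $k>2$ and unknown class-dependent noise also remain open.

## A Appendix

We use the following elementary bounds throughout:

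$$0\le C_c\le kM,\qquad \log2\le M,\qquad m(s)\le M(s)\le m(s)+\log k,\qquad m(s)\le\|s\|.$$

Also $0<\epsilon\le1/(4k^2)\le1/16$, and $-1\le\delta\le\theta\le1$.

### A.1 Proof of Theorem 1

For $v\in\mathbb R^k$ put $\mu=v_c-\bar v$ and $\Delta=v_c-\langle\pi,v\rangle$. Then $\langle\nabla C_c,v\rangle=-\Delta$ and $\langle\nabla M,v\rangle=\mu-\Delta$. Differentiating $\ell=\theta C_cM^{-\epsilon}-\delta M^\psi$ gives, for every $a$ and $v$,

$$-\langle\nabla_s\ell,v\rangle=M^{-\epsilon}\big[\beta\mu+(\theta-\beta)\Delta\big],\qquad \beta=\psi\delta+\epsilon\theta\frac{C_c}{M}.\tag{3}$$

Now let $0\le\delta\le\theta$, and let $v$ be as in the theorem. Since $k\mu=\sum_j(v_c-v_j)$ and $\Delta=\sum_j\pi_j(v_c-v_j)$,

$$\mu\ge\gamma/2,\qquad\gamma(1-\pi_c)\le\Delta\le k\mu .$$

Also $\delta/2\le\beta\le\theta+\epsilon k\theta$.

If $\beta\le\theta$, the bracket in (3) is at least

$$\frac{\beta\mu}2+\frac{\beta\Delta}{2k}+(\theta-\beta)\Delta\ \ge\ \frac{\delta\mu}4+\frac{\theta\Delta}{2k}.$$

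If $\beta>\theta$, it is at least

$$\theta\mu-\epsilon k^2\theta\mu\ \ge\ \frac{3\theta\mu}4\ \ge\ \frac{\delta\mu}4+\frac{\theta\Delta}{2k}.$$

The lower bounds on $\mu$ and $\Delta$ finish the proof. ∎

### A.2 Proof of Theorem 2

Define

$$P=-R,\qquad (G_W,G_U,G_a)=-\nabla R,\qquad N=\sqrt{\|W\|^2+k^2},\qquad q=\mathbb E\big[\gamma(\mathbf x)(1-\pi_{c(\mathbf x)})\big].$$

Then $M\le2N$ at every input. A misclassified point has $\pi_c\le1/2$. So for every $g>0$,

$$\operatorname{err}\le\Pr[\gamma(\mathbf x)<g]+2q/g.\tag{4}$$

**Lemma 5.** *There is $c_0>0$ such that the following hold at every $\Theta$.*

*(i) $\|G_W\|=O(1)$ and $\langle W,G_W\rangle=\psi P+O(1)$.*

*(ii) If $\delta\log(2N)\le1$, then $G_a\ge1/2$.*

*(iii) If $\delta\ge0$, then $P\le\delta\,\mathbb EM^\psi\le2\delta N^\psi$.*

*(iv) If $\delta\ge0$, then $\|G_W\|\ge c_0N^{\psi-1}(\delta+q)$.*

*(v) If $\delta\ge0$, then $G_a\le3N^\psi-\kappa P\log(2N)$.*

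*Proof.* (i) We have $|\beta|\le2$ and $M^{-\epsilon}\le2$, so $\nabla_s\ell$ is bounded by (3). Let $H\in[0,\log k]$ be the entropy of $\pi$. For $v=s$ we have $\Delta=H-C_c$ and $\mu-\Delta=M-H$. Then (3) reads

$$-\langle\nabla_s\ell,s\rangle=-\psi\ell+M^{-\epsilon}(\theta-\beta)H.$$

Take expectations.

(ii) Differentiating (2) in $a$ gives

$$G_a=\mathbb E\big[M^\psi+\kappa\,\ell\log M\big].\tag{5}$$

Here $\ell\log M=M^\psi(\theta C_c/M-\delta)\log M$, and $-1\le\log M\le\log(2N)$. Hence $\theta(C_c/M)\log M\ge-k$. The hypothesis gives $-\delta\log M\ge-1$ for either sign of $\delta$. So $G_a\ge(1-\kappa(k+1))\log2\ge1/2$.

(iii) This follows from $-\ell\le\delta M^\psi$ and $M\le2N$.

(iv) Pair $G_W$ with the unit matrix $(V^*,0)$. Apply Theorem 1 with $v=V^*\mathbf x$, and use $M^{-\epsilon}\ge N^{-\epsilon}/2$. One may take $c_0=\min\{\mathbb E\gamma(\mathbf x)/16,\ \theta/(4k)\}$.

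(v) For $0<u\le1$ we have $u^\psi\log(1/u)\le1/(e\psi)\le1/2$. Apply this with $u=M/(2N)$, and use $-\ell\le M^\psi$:

$$\mathbb E[\ell\log M]=-P\log(2N)+\mathbb E\Big[-\ell\log\frac{2N}M\Big]\le-P\log(2N)+N^\psi .$$

Substitute into (5). ∎

The next lemma lets us treat both procedures together, as in the ODE method of stochastic approximation (Benaïm, 1999). For SGD, place the $i$th iterate at time $t_i=\sum_{j<i}j^{-7/8}\asymp i^{1/8}$ and interpolate linearly.

**Lemma 6.** *The gradient flow exists for all time. The flow, and almost surely the interpolated SGD path, satisfy for almost every large $t$*

$$W'=G_W+r_W,\qquad U'=G_U+r_U,\qquad a'=\lambda(G_a+r_a),$$

*where $\|r(t)\|=O(1/t)$ and $\lambda(t)\in[0,1]$. Moreover $\lambda=1$ unless $a$ is within $O(1/t)$ of the endpoint of $[0,1]$ toward which $G_a+r_a$ points.*

*Proof.* A locally Lipschitz vector field, projected onto a closed convex set, has a unique absolutely continuous solution that continues while it stays bounded (Brezis, 1973). For the flow, this solution has the stated form with $r=0$. By Lemma 5(i), $W$ grows at most linearly, so $R$ is bounded on bounded time intervals. Since $\int_0^t\|U'\|^2\le R(0)-R(t)$, so is $U$. The flow is therefore global.

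Now consider SGD. The first two derivatives of $C_y$ and $M$ are bounded, $C_y\le kM$, and $M\ge\log2$. So the first two derivatives of $L$ in $s$ are bounded, and $N=O(t)$ deterministically. Also $|L|=O(N)$, and each derivative in $a$ costs at most a factor $O(\log N)$. By the assumption on $h_U$, the gradient and Hessian of $L$ in $\Theta$ are $O(t^2)$, uniformly over examples.

By Hoeffding's inequality, the $i$th batch gradient is within $O(t_i^2i^{-3/8})=O(1/t_i)$ of $\nabla R$, except with probability $O(\exp(-i^{1/4}))$. By the Borel–Cantelli lemma, this holds for all large $i$ almost surely.

One step has length $O(t^{-7}\cdot t^2)=O(t^{-5})$, so $\nabla R$ changes by $O(t^{-3})$ along it. Clipping multiplies the step in $a$ by some $\lambda\in[0,1]$. It acts only within $O(t^{-5})$ of the endpoint being approached. ∎

We now prove the theorem for any path as in Lemma 6. All claims below are for large $t$, and claims about derivatives hold almost everywhere.

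**Step 1: The cost stays above the noise rate.** By Lemma 5(i), $N=O(t)$, so $\log(2N)\le2\log t$.

Suppose that $\delta\le1/(2\log t)$. Lemma 5(ii) gives $G_a+r_a\ge1/4$. Since $a^*<1$, the value of $a$ is bounded away from $1$, so $\lambda=1$. Thus $\delta-1/(2\log t)$ has derivative at least $1/4$ whenever it is non-positive. Hence, eventually,

$$\delta\ge\frac1{2\log t}.\tag{6}$$

Since $a\ge\delta$, it follows that $\lambda=1$ whenever $G_a+r_a<0$.

**Step 2: The weights grow.** Lemma 5(iv), (6) and $\epsilon\le1/16$ give $\|G_W\|\ge t^{-1/8}$. Apply $u(u+r)\ge(u^2-r^2)/2$ to each coordinate of $P'=-\langle\nabla R,\Theta'\rangle$, and absorb $\|r\|^2=O(t^{-2})$ into $\|G_W\|^2$. This yields

$$P'\ge\tfrac14\|G_W\|^2+\tfrac12\lambda G_a^2.\tag{7}$$

In particular $P'\ge t^{-1/4}/4$, so eventually $P\ge\sqrt t$. Lemma 5(iii) gives $N\ge P/2$. Therefore

$$\tfrac13\log t\le\log N\le2\log t,\qquad\delta\log N\ge\tfrac16 .\tag{8}$$

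Also $NN'=\langle W,W'\rangle$ and $\langle W,r_W\rangle=O(1)$. So Lemma 5(i) gives

$$NN'=\psi P+O(1),\qquad\text{and hence}\qquad 0<NN'\le2P.\tag{9}$$

**Step 3: The cost converges.** Let $A=24/(\kappa c_0)$. Recall that $\psi^*=1-\kappa(1+a^*)$, so $\psi=\psi^*-\kappa\delta$. We show that

$$S=\frac{P\log N}{N^{\psi^*}}$$

is bounded away from zero. At each time, one of three cases holds.

*Case 1: $P\le\frac{c_0}4\delta N^\psi$.* Lemma 5(iv) gives $\|G_W\|\ge4P/N$. By (7), $P'\ge4P^2/N^2$.

*Case 2: $P>\frac{c_0}4\delta N^\psi$ and $\delta\log N\ge A$.* Then $\kappa P\log(2N)\ge6N^\psi$. Lemma 5(v) gives

$$G_a\le-\tfrac\kappa2P\log(2N)\le-P.$$

So $\lambda=1$ by Step 1, and (7) gives $P'\ge P^2/2\ge4P^2/N^2$.

*Case 3: $P>\frac{c_0}4\delta N^\psi$ and $\delta\log N<A$.* By (8),

$$S>\tfrac{c_0}4(\delta\log N)e^{-\kappa\delta\log N}\ge s_0:=\tfrac{c_0}{24}e^{-\kappa A}.$$

In Cases 1 and 2, (9) gives $P'/P\ge2N'/N>0$, so $S$ is increasing. Thus $S$ increases whenever $S\le s_0$. For a large $t_0$ and all $t\ge t_0$, we conclude that $S(t)\ge\min\{s_0,S(t_0)\}>0$.

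On the other hand, Lemma 5(iii) gives

$$S\le2(\delta\log N)\,e^{-\kappa\delta\log N}.$$

The right side tends to zero as $\delta\log N\to\infty$. So $\delta\log N$ is bounded, and (6) and (8) give $\delta\asymp1/\log t$. Since $d-\nu=(1-1/k)\delta$, part (a) follows.

**Step 4: The error vanishes.** Parts (iii) and (iv) of Lemma 5 give $\|G_W\|\ge c_0qP/(2\delta N)$. By (7) and (9),

$$\frac{c_0^2}{16}\Big(\frac q\delta\Big)^2\le\frac{N^2P'}{P^2}=\frac{2NN'}P-\Big(\frac{N^2}P\Big)'\le4-\Big(\frac{N^2}P\Big)'.$$

Since $N^2/P>0$, integration gives $\int_{t_0}^T(q/\delta)^2\,\mathrm dt=O(T)$.

On $[\sqrt T,T]$ we have $\delta=O(1/\log T)$, and $q$ is bounded at all times. The Cauchy–Schwarz inequality therefore gives

$$\frac1T\int_0^Tq\,\mathrm dt=O\Big(\frac1{\log T}\Big).\tag{10}$$

By (4), the upper limit of the averaged error is at most $\Pr[\gamma(\mathbf x)<g]$, which tends to zero as $g\to0$. If there is a margin, take $g$ equal to it. This proves part (b).

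**Step 5: From the interpolated path to the SGD iterates.** Part (a) transfers because $\log t_i\asymp\log i$.

Let $q_i$ be the value of $q$ at the $i$th iterate. The gradient of $q$ is $O(t)$, so $q$ changes by $O(t^{-4})$ during one step. By (10),

$$\sum_{i\le n}i^{-7/8}q_i=O\big(n^{1/8}/\log n\big).$$

Each weight is at least $n^{-7/8}$, so $\frac1n\sum_{i\le n}q_i=O(1/\log n)$. Apply (4) as before. ∎

### A.3 Proof of Theorem 3

By compactness a maximizer $\bar V$ exists. Put $F^*=F(\bar V)\ge F(V^*)>0$. We compare the growth of $\langle\bar V,W\rangle$ with that of $N$, a technique used for convex losses by Ji et al. (2020).

**Step 1: An upper bound on $N'$.** For large $t$ we have $R<0$. So (2) gives $\theta\,\mathbb E[C_cM^{-\epsilon}]\le2\delta N^\psi$, and hence $\mathbb EC_c\le4\delta N/\theta$. Since $C_c\ge\max_js_j-s_c$ and $\delta\to0$, every limit point $V$ of $W/N$ lies in $\mathcal K$.

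Along a sequence of times with $W/N\to V$, dominated convergence gives $\mathbb E(M/N)^\psi\to F(V)\le F^*$. By compactness,

$$\mathbb EM^\psi\le(F^*+o(1))N^\psi.\tag{11}$$

Together with (9), Lemma 5(iii) and $P\to\infty$, this gives

$$0<N'\le(1+o(1))\,\psi\delta F^*N^{-\epsilon}.\tag{12}$$

**Step 2: A lower bound on progress along $\bar V$.** For large $t$ we have $\psi\delta\le\beta\le\delta+\epsilon k\theta\le\theta$ at every input. For $v=\bar V\mathbf x$ we have $\mu=m(v)$ and $\Delta\ge0$. So (3) gives

$$\langle\bar V,G_W\rangle\ge\psi\delta\,\mathbb E\big[M^{-\epsilon}m(\bar V\mathbf x)\big].$$

Hölder's inequality with exponents $1/\psi$ and $1/\epsilon$ gives

$$\mathbb E\,m(\bar V\mathbf x)^\psi\le\Big(\mathbb E\big[M^{-\epsilon}m(\bar V\mathbf x)\big]\Big)^\psi\big(\mathbb EM^\psi\big)^\epsilon .$$

The left side tends to $F^*$. By (11) and $1-\epsilon=\psi$,

$$\mathbb E\big[M^{-\epsilon}m(\bar V\mathbf x)\big]\ge(F^*-o(1))N^{-\epsilon}.$$

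The perturbation $r_W=O(1/t)$ is $o(\delta N^{-\epsilon})$. Comparing with (12), we obtain $\langle\bar V,W'\rangle\ge(1-o(1))N'$.

Since $N\to\infty$, integration gives $\liminf\langle\bar V,W\rangle/N\ge1$. As $\|\bar V\|\le1$, this forces $W/\|W\|\to\bar V$. The argument applies to every maximizer, so the maximizer is unique. This proves (a).

**Step 3: Accepted points.** Put $\hat W=W/\|W\|$. At an accepted error, some $j$ has $(\hat W\mathbf x)_j-(\hat W\mathbf x)_c>\rho$. Almost surely $(\bar V\mathbf x)_j-(\bar V\mathbf x)_c\le0$. These are incompatible once $\sqrt2\,\|\hat W-\bar V\|\le\rho$, which proves (b).

**Step 4: Two classes.** Let

$$J=\mathbb E\big[m(V^*\mathbf x)^{\psi^*}\,\mathbb I[m(\bar V\mathbf x)=0]\big].$$

For $V\in\mathcal K$, the value $m(V\mathbf x)$ is the clean score minus the mean score, which is linear in $V$. So for $\alpha>0$, homogeneity of $F$ and maximality of $\bar V$ give

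$$F^*+\alpha^{\psi^*}J\le F(\bar V+\alpha V^*)\le(1+\alpha)^{\psi^*}F^*\le(1+\alpha)F^*.$$

Since $\psi^*<1$, letting $\alpha\to0$ shows that $J=0$. Because $m(V^*\mathbf x)>0$ almost surely, we get $m(\bar V\mathbf x)>0$ almost surely.

For $k=2$ this says that the clean class has the strictly larger score under $\bar V$. Part (a) and dominated convergence now give (c). ∎

### A.4 Proof of Proposition 4

We give every point the clean label $+1$. Reflecting half of the mass through the origin, with label $-1$, would balance the classes without changing the flow or the error.

Let $g=-\varphi'\ge0$ and $\tilde g(z)=(3g(z)-g(-z))/4$. If $g(0)=0$, the flow stays at $w=0$, where every point counts as an error. So assume $g(0)>0$, which gives $\tilde g(0)>0$.

**Case 1: $\tilde g(z_0)<0$ for some $z_0>0$.** Take $\nu=1/4$, so that $w'=\mathbb E[\tilde g(\langle w,\mathbf x\rangle)\mathbf x]$. Put mass $1/3$ on each of $(1,0)$, $(0,1)$ and $\sigma(-1,\alpha)$, with small $\alpha,\sigma>0$. The vector $(\alpha/2,1)$ has positive inner product with all three. Consider the polygon

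$$Q=\{w:\ 0\le w_2\le z_0,\ \ \alpha w_2\le w_1\le z_0\}.$$

At $\sigma=0$ the vector field is $(\tilde g(w_1),\tilde g(w_2))/3$. For small $\alpha$ it points strictly inward on all four sides of $Q$. By compactness this persists for small $\sigma>0$. So the flow stays in $Q$, where the third point is misclassified.

**Case 2: $g(-z)\le3g(z)$ for all $z\ge0$.** Take $\nu=0$. With probability $39/40$, let $\mathbf x=u(1,1/3)$ with $u$ uniform on $[1/8,1/2]$. Otherwise let $\mathbf x=u(-1,1/3)$ with $u$ uniform on $[1/4,1/2]$. The vector $(0,1)$ classifies these points with a margin.

Let $Q=\{w:0\le w_2\le w_1\}$. For $w\in Q$ put $p=w_1+w_2/3$, and write $w_1-w_2/3=\xi p$ with $\xi\in[1/2,1]$. Let $I=\int_{1/8}^{1/2}u\,g(up)\,\mathrm du$. Then

$$w'=\big(B_+-B_-,\ (B_++B_-)/3\big),$$

where $B_+=\frac{13}5I$ and

$$0\le B_-=\frac1{10}\int_{1/4}^{1/2}u\,g(-u\xi p)\,\mathrm du\le\frac3{10\xi^2}\int_{\xi/4}^{\xi/2}u\,g(up)\,\mathrm du\le\frac65I .$$

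Thus $2B_-\le B_+$, which means that $w'\in Q$. Since $Q$ is a closed convex cone, the Euler approximations of the flow stay in $Q$, and so does the flow. On $Q$ the second group, of mass $1/40$, is misclassified. ∎
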